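# The Dimension-Free Cost of Adjoint-Based Optimization over Stable States Is $\varepsilon^{-4}$, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differential equation-constrained optimization (DECO), a smooth and uniformly well-posed state equation allows an $\varepsilon$-stationary control to be found with $O(\varepsilon^{-2})$ state and adjoint solves. Nonlinear state equations may instead have several solutions, and a stable branch may end at a fold. We determine the cost of optimization in this setting, up to logarithmic factors. Controls lie in a closed convex set, a state is called stable if the symmetric part of its Jacobian is positive semidefinite, and stationarity is of Fritz John type, with residual $\varepsilon$ and complementarity $\varepsilon^2$. Given a strictly stable initial state, a lower bound on the objective, and bounded Lipschitz derivatives of the objective, the residual and the state Jacobian, a restoration method needs $O(\varepsilon^{-4}\log(1/\varepsilon))$ inexact adjoint products and eigenvalue solves. No uniqueness or constraint qualification is required. Our main result is that every randomized method needs $\Omega(\varepsilon^{-4}/\log(1/\varepsilon))$ oracle calls on some problem of dimension polynomial in $1/\varepsilon$. This holds even if each call may return arbitrary state-sized information with $O(\log(1/\varepsilon))$ bits per component.

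## 1 Introduction

The adjoint method computes a reduced gradient with one state solve and one linear solve, however many controls there are. Analyses of its inexact versions usually rely on a uniformly bounded inverse of the state Jacobian [2, 3, 4]. For smooth data, projected gradient descent then finds an $\varepsilon$-stationary control in $O(\varepsilon^{-2})$ iterations [5], which is optimal for objectives with a Lipschitz gradient [6]. Macedo and Bueno [1] treat general descent directions and adaptive solver tolerances for residuals that are affine in the state. They leave open the case of nonlinear residuals without a global control-to-state map, as well as the treatment of constraints, and they suggest Inexact Restoration as a possible approach.

Singular Jacobians arise naturally in optimization. Airfoils can support several flow solutions [7], and optimal structures tend to lie at the limit of stability, often with several critical modes at once [8, 9]. Extended systems have been developed to keep designs away from bifurcations or to move the bifurcations themselves [10, 11]. Recent works apply adjoints along a selected equilibrium branch [12] or without uniqueness of solutions [13]. To our knowledge, the number of solves that such problems require has not been determined.

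We show that giving up uniform well-posedness squares the worst-case cost. Under Assumption 2.1 and for the finite-precision oracle of Section 2, the results are as follows.

(a) A restoration method finds a strictly stable $\varepsilon$-stationary design in $O(\varepsilon^{-4}\log(1/\varepsilon))$ oracle calls, independently of the dimensions (Theorem 4.3).

(b) Every randomized method needs $\Omega(\varepsilon^{-4}/\log(1/\varepsilon))$ calls in the worst case (Theorem 5.3). The hard problems have a symmetric Jacobian and satisfy a uniform constraint qualification. Their dimensions are polynomial in $1/\varepsilon$, and their control set is a spectrahedron.

(c) If complementarity is required only to accuracy $\varepsilon$, the lower bound is still $\Omega(\varepsilon^{-3}/\log(1/\varepsilon))$.

The closest upper bounds are those of Ma, Lin and Yang [14] and Jia and Grimmer [15], who obtain the order $\varepsilon^{-4}$ for weakly convex inequality constraints. Our method also handles the state equation and certifies an exact stable solution. It combines known ideas: restoration [16], decreasing targets [17], switching subgradient steps [18], and linear convergence under sharpness [19]. The main contribution is the lower bound.

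Arjevani et al. [20] prove an $\varepsilon^{-4}$ lower bound caused by gradient noise of constant variance, whereas our oracle is accurate to a high power of $\varepsilon$. The $\varepsilon^{-3}$ upper bound of Drusvyatskiy and Paquette [21] for composite problems needs the entire inner map, which here would be the whole Jacobian matrix. We borrow from [6] the idea of a chain of directions that are hidden until reached. Hiding eigenvectors from matrix-vector queries is familiar from [22]. In our construction each link of the chain is a whole subspace of critical modes. A counting argument then covers every kind of solve at once.

Section 2 states the problem and the oracle, and Section 3 presents two case studies. Section 4 develops the method and its convergence analysis. Section 5 proves the lower bound, and Section 6 discusses limitations.

## 2 DECO Framework and Formulations

Let $\mathcal Z\subset\mathbb R^m$ be a closed convex set of controls, let $\mathcal X=\mathcal Z\times\mathbb R^n$, and write $x=(z,y)$, where $y$ is the state. Given an objective $F:\mathcal X\to\mathbb R$ and a residual $R:\mathcal X\to\mathbb R^n$, put

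$$A(x)=\frac{\partial R}{\partial y}(x),\qquad \lambda(x)=\min_{\|u\|=1}\langle u,A(x)u\rangle .$$

Vectors carry the Euclidean norm and linear maps the operator norm. The Frobenius norm is written $\|\cdot\|_F$.

A solution of $R(x)=0$ is *stable* if $\lambda(x)\ge0$ and *strictly stable* if $\lambda(x)>0$. A strictly stable state attracts nearby trajectories of $\dot y=-R(z,y)$ and depends smoothly on the control. When $R$ is the gradient of an energy, stability is the second-order necessary condition for a local minimum of that energy. For nonsymmetric $A$, strict stability is sufficient but not necessary for attraction. We consider

$$\min_{x\in\mathcal X}F(x)\quad\text{subject to}\quad R(x)=0,\quad\lambda(x)\ge0. \tag{1}$$

**Assumption 2.1.** A strictly stable solution $x_0=(z_0,y_0)$ and the value $F(x_0)$ are known. Let $\mathcal S$ be the set of feasible points of (1) with $F\le F(x_0)$. There are known constants $L,\Delta\ge1$ such that:

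(a) $F\ge F(x_0)-\Delta$ on $\mathcal S$;

(b) for each $x\in\mathcal S$, the derivatives $F'$, $R'$ and $A'$ are bounded by $L$ and $L$-Lipschitz on the intersection of $\mathcal X$ with the unit ball centered at $x$.

**Definition 2.2.** A point $x\in\mathcal S$ is *$(\varepsilon,\delta)$-stationary* if there are $\theta\ge0$, $\psi\in\mathbb R^n$ and a symmetric $W\succeq0$, with $\theta+\|\psi\|+\operatorname{tr}W=1$, such that

$$\theta F'(x)d+\langle\psi,R'(x)d\rangle-\operatorname{tr}\big(W[A(x)+A'(x)d]\big)\ge-\varepsilon\|d\|-\delta \tag{2}$$

whenever $x+d\in\mathcal X$. It is *$\varepsilon$-stationary* if this holds with $\delta=\varepsilon^2$. A control has either property if some state completes it to such a point.

These are approximate Fritz John conditions, with the scaling used in [15]. Taking $d=0$ gives the complementarity bound $\operatorname{tr}(WA)\le\delta$. If $\mathcal Z=\mathbb R^m$, the gradient of the Lagrangian has norm at most $\varepsilon$. If moreover $W=0$ and $\theta>0$, its state component is, up to sign and scaling, the residual of the usual adjoint equation.

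**Remark 2.3.** Suppose that Robinson's constraint qualification holds at $x$ with constant $\rho>0$. By this we mean that for every $\|\xi\|\le\rho$ there is $d$ with $\|d\|\le1$, $x+d\in\mathcal X$ and $R'd=\xi$, such that the symmetric part of $A+A'd$ is at least $\rho I$. Choosing $\xi$ of norm $\rho$ opposite to $\psi$ in (2) gives $\theta\ge(\rho-\varepsilon-\delta)/(L+\rho)$. Hence (2) becomes an approximate KKT condition.

We now specify the information available to a method. Fix a precision $\tau\in(0,1/2]$. An *oracle call* submits $x\in\mathcal X$ and unit vectors $u,u'\in\mathbb R^n$. It receives:

1. the values $F(x)$, $R(x)$ and $\lambda(x)$;
2. the gradients at $x$ of $F$, of $\langle u,R\rangle$ and of $\langle u,Au'\rangle$;
3. a unit vector $\bar u$ whose Rayleigh quotient $\langle\bar u,A(x)\bar u\rangle$ approximates $\lambda(x)$.

Each quantity has error at most $\tau(1+\|y-y_0\|)$. The gradient of $\langle u,R\rangle$ is the basic adjoint product, and that of $\langle u,Au'\rangle$ is the usual eigenvalue sensitivity. All other computation, including projection onto $\mathcal Z$, is free.

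For the lower bound, each call may also return **any $Bn$ bits about the problem** that the method asks for. These bits can hold the result of a nonlinear state solve, a tangent or adjoint solve, a shifted solve or an eigenvalue solve, stored with $B$ bits per component.

## 3 Case Studies

The first case study shows why a method other than general descent is needed. The second is the family used in the lower bound.

### 3.1 Case Study 1: A Simple Fold

Let $\mathcal Z=\mathbb R^2$, $z=(\zeta_1,\zeta_2)$, and

$$R=y^2-\zeta_1,\qquad F=y+\tfrac12(\zeta_2-1)^2 .$$

On the stable branch the reduced objective is $\widetilde F=\sqrt{\zeta_1}+\frac12(\zeta_2-1)^2$. Its minimizer $(0,1)$ lies on the fold. The gradient is unbounded there, so the theorems of [1] do not apply.

The directions in [1] satisfy $-\langle g,s\rangle\ge c_1\|g\|^2$ and $\|s\|\le c_2\|g\|$, where $g$ is the computed gradient. If $\|g-\nabla\widetilde F\|\le\beta\|g\|$ with $\beta<c_1/c_2$, then

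$$-\langle\nabla\widetilde F,s\rangle\ge c\,\|\nabla\widetilde F\|\,\|s\|,\qquad c=\frac{c_1-\beta c_2}{(1+\beta)c_2}\in(0,1]. \tag{3}$$

**Proposition 3.1.** Suppose that the initial control satisfies $0<\zeta_1\le c^2/16$ and $|\zeta_2|\le1/4$. Every sequence that remains in $\{\zeta_1>0\}$ and whose steps satisfy (3) converges to a point with $\zeta_2\le1/2$, whatever the step sizes.

*Proof.* While $\zeta_1\le c^2/16$ and $|\zeta_2|\le1/2$, we have $\partial_1\widetilde F\ge2/c$ and $|\partial_2\widetilde F|\le3/2$. By (3), a step $s$ then decreases $\zeta_1$ by at least $c\|s\|/4$. The total length is therefore at most $c/4\le 1/4$, so these bounds persist. ∎

The limit is not stationary, since $\zeta_2$ is unconstrained and $\partial F/\partial\zeta_2\ne0$ there.

### 3.2 Case Study 2: Coalescing Critical Modes

Let $\eta>0$ be a small absolute constant, fixed in Section 5. For $\varepsilon^2\le\delta\le\eta^2/8$, set

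$$\kappa=\Big\lfloor\frac{\eta^2}{\varepsilon^2}\Big\rfloor,\quad \alpha=\frac{2\delta}{\eta^2},\quad N=\Big\lfloor\frac1{4\alpha}\Big\rfloor,\quad M=\frac{N^2\kappa}{\eta},\quad n=\lceil128M\rceil .$$

Then

$$\varepsilon\sqrt\kappa\le\eta,\qquad \delta/\alpha\le\eta,\qquad \alpha\kappa\ge1,\qquad 1\le N\le\kappa . \tag{4}$$

The controls are $z=(t,Z,b)$. Here $t\ge0$, $b\in\mathbb R^n$, and $Z=\alpha X$ is a symmetric $n\times n$ matrix, measured in the Frobenius norm, with

$$X\in\mathcal K=\{X:0\preceq X\preceq I,\ \operatorname{tr}X\le M\}.$$

The unknown data are orthogonal projectors $P_1,\dots,P_N$ of rank $\kappa$ with mutually orthogonal ranges.

Let $\chi(p)=\cos^2(4\pi(p-\frac18))$ on $[\frac18,\frac14]$, extended by $1$ to the left and by $0$ to the right. Let $g(s)=\max(1-s,0)^2$. Define

$$p_l=\frac{\operatorname{tr}(P_lX)}{\kappa},\qquad e_l=\chi(p_l),\qquad s_j=\sum_{l\le j}e_l,\qquad a_j=g(s_{j-1})-g(s_j),$$

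with $s_0=0$. The slopes $q_l=-\chi'(p_l)$ and the weights $a_j$ satisfy

$$0\le q_l\le4\pi,\quad q_l^2=64\pi^2e_l(1-e_l),\quad a_j\ge0,\quad\sum_ja_j\le1,\quad\Big|\frac{\partial a_j}{\partial e_l}\Big|\le2. \tag{5}$$

The problem is

$$R=\Big(tI+Z-\alpha\sum_ja_jP_j\Big)y+\delta(\mathbf 1-\cos y)-b,\qquad F=t+\frac12\|y\|^2+4\alpha\sum_le_l, \tag{6}$$

where the cosine acts componentwise. The initial point has $t=1$, $Z=0$ and $b=y=0$. The state Jacobian is the symmetric matrix

$$A=tI+\alpha X-\alpha\sum_ja_jP_j+\delta\operatorname{diag}(\sin y).$$

A solution at which $A$ has a one-dimensional kernel spanned by $u$, with $\sum_iu_i^3\cos y_i\ne0$, is a fold.

The variable $t$ is a costly stiffness that acts on all modes. It can be lowered only by reinforcing the $\kappa$ weakest modes together through $Z$. Doing so earns a decrease of order $\alpha$ and weakens the next group of modes.

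**Lemma 3.2.** Problem (6) satisfies Assumption 2.1 with $\Delta=2$ and an absolute constant $L$ independent of $\eta$. Robinson's qualification holds on $\mathcal S$ with $\rho=1/4$.

*Proof.* We have $\lambda(x_0)=1-\alpha>0$, $F(x_0)\le2$ and $F\ge0$. Thus $t\le2$ and $\|y\|\le2$ on $\mathcal S$.

As a function of $p=(p_l)$, the sum $\sum_le_l$ has gradient of norm at most $4\pi\sqrt N$, with an absolute Lipschitz constant. The function $g(s_j)$ vanishes unless $s_j<1$, and in that case (5) gives $\|\nabla_ps_j\|^2\le64\pi^2$. So the gradient of each $a_j$ is bounded and Lipschitz with absolute constants.

The linear map $Z\mapsto p$ has norm $1/(\alpha\sqrt\kappa)$, and $\|\sum_j\xi_jP_j\|=\max_j|\xi_j|$ for scalars $\xi_j$. Hence both $\alpha\sum_le_l$ and $\alpha\sum_ja_jP_j$ have $Z$-derivatives of size $O(\sqrt{N/\kappa})$, with Lipschitz constants $O(1/(\alpha\kappa))$. These are $O(1)$ by (4). The remaining terms have bounded Lipschitz derivatives for $t,\|y\|\le3$.

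For the qualification, increase $t$ by $1/4$ and $b$ by $y/4-\xi$. ∎

## 4 Convergence Theory

Throughout this section Assumption 2.1 holds and $0<\varepsilon\le1$. Set

$$\sigma=\frac{\varepsilon^2}{3000L},\qquad v_*=\frac{\sigma^2}{32L},\qquad J=\Big\lceil\frac{1280L^2}{\varepsilon^2}\Big\rceil .$$

### 4.1 Mathematical Preliminaries

A small residual and a stability margin certify an exact solution.

**Lemma 4.1.** Let $x=(z,y)\in\mathcal X$ lie within distance $1/2$ of $\mathcal S$, with $\|R(x)\|\le v_*$ and $\lambda(x)\ge\sigma/2$. Then there is a strictly stable solution $x^*=(z,y^*)$ with $\|y^*-y\|\le\sigma/(4L)$.

*Proof.* Put $\varrho=\sigma/(4L)$. On the ball $\|y'-y\|\le\varrho$ we have $\lambda(z,y')\ge\sigma/4$. On its boundary,

$$\langle R(z,y'),y'-y\rangle\ge\sigma\varrho^2/4-v_*\varrho>0 .$$

Brouwer's theorem gives a zero in the ball. ∎

### 4.2 Stable Restoration Method

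For a target value $T$, define the violation

$$V(x)=\max\{F(x)-T,\ \|R(x)\|,\ \sigma-\lambda(x)\}.$$

Let $\widehat V$ be its value computed from the oracle. The *cut* at a point is one of the smooth functions

$$F-T,\qquad\langle u,R\rangle,\qquad\sigma-\langle\bar u,A\bar u\rangle,$$

chosen according to the term that attains $\widehat V$. Here $u$ is the normalized computed residual and $\bar u$ is the computed eigenvector.

**Algorithm 1: Stable Restoration Method**

*Data:* $x_0$, $L$, $\varepsilon$.

*Result:* an $\varepsilon$-stationary control and an approximation of its state.

**Step 1.** Set $k\gets0$.

**Step 2.** Set $T\gets F(x_0)-(k+1)\sigma$, $w\gets x_k$ and $v\gets2\sigma$.

**Step 3.** Set $w_0\gets w$, $r\gets8v/\varepsilon$ and $h\gets v/(20L^2)$. For $j=0,1,\dots$:

- If $j=J$ or $\|w_j-w_0\|\ge r$, **return** $x_k$.
- If $\widehat V(w_j)\le0.45v$, set $w\gets w_j$ and go to Step 4.
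- Otherwise, let $\varphi_j$ be the cut at $w_j$ and $\widehat g_j$ its computed gradient. Set $w_{j+1}\gets\operatorname{proj}_{\mathcal X}(w_j-h\widehat g_j)$.

**Step 4.** Set $v\gets v/2$. If $v>v_*$, go to Step 3.

**Step 5.** Set $x_{k+1}\gets w$ and $k\gets k+1$, and go to Step 2.

We call one execution of Step 3 a *stage*. Each inner iteration uses two oracle calls.

### 4.3 Convergence Analysis

A stage either halves the bound on the violation or produces multipliers.

**Lemma 4.2.** Consider a stage with $v_*<v\le2\sigma$ and $V(w_0)\le v$. Suppose that $w_0$ is within distance $1/2$ of $\mathcal S$ and that all oracle errors are at most $v_*/100$. If the stage passes to Step 4, then $V(w)\le v/2$. Otherwise there is a function

$$\Phi=\theta(F-T)+\langle\psi,R\rangle+\operatorname{tr}\big(W(\sigma I-A)\big), \tag{7}$$

with $\theta\ge0$, $W\succeq0$ and $\theta+\|\psi\|+\operatorname{tr}W=1$, such that

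$$\Phi(w_0)+\Phi'(w_0)(x'-w_0)\ge-\frac\varepsilon4\|x'-w_0\|\qquad\text{for all }x'\in\mathcal X. \tag{8}$$

*Proof.* The first assertion follows from $|V-\widehat V|\le v/100$. Suppose instead that the stage returns at index $j_1\ge1$. For $j<j_1$, we have $\varphi_j(w_j)\ge0.43v$ and $\|\widehat g_j\|\le2L$.

Let $\ell_j$ be the linearization of $\varphi_j$ at $w_0$. Fix $x'\in\mathcal X$ with $\|x'-w_0\|\le r/2$. Since $\nabla\varphi_j$ is $L$-Lipschitz and $\|x'-w_j\|\le3r/2$,

$$\varphi_j(w_j)+\langle\nabla\varphi_j(w_j),x'-w_j\rangle\le\ell_j(x')+\tfrac54Lr^2\le\ell_j(x')+\frac v{16}.$$

Replacing the gradient by $\widehat g_j$ costs at most $v/100$, and $h\|\widehat g_j\|^2/2\le v/10$. Nonexpansiveness of the projection therefore gives

$$\|w_{j+1}-x'\|^2-\|w_j-x'\|^2\le2h\big(\ell_j(x')-v/4\big).$$

Sum over $j<j_1$, and let $\ell$ be the average of the $\ell_j$. If $\|w_{j_1}-w_0\|\ge r$, the left side of the sum is nonnegative. If $j_1=J$, it is at least $-r^2/4$, and $J\ge r^2/(hv)$. In both cases

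$$\ell(x')\ge v/8\qquad\text{for }x'\in\mathcal X,\ \|x'-w_0\|\le r/2. \tag{9}$$

The average of the cuts has the form (7), with some weight $s=\theta+\|\psi\|+\operatorname{tr}W\le1$. Since $V(w_0)\le v$, we have $v/8\le\ell(w_0)\le sv$, so $s>0$. Extending (9) linearly along segments from $w_0$ yields $\ell(x')\ge-(2sv/r)\|x'-w_0\|$ on $\mathcal X$. Division by $s$ proves (8). ∎

**Theorem 4.3.** There is an absolute constant $c>0$ with the following property. Under Assumption 2.1, if $\tau\le c\,\varepsilon^5/(L^3\Delta)$, then Algorithm 1 stops after

$$O\big(L^3\Delta\,\varepsilon^{-4}\log(2L/\varepsilon)\big)$$

oracle calls. For its output $(z,y)$ there is $y^*$, with $\|y^*-y\|\le\varepsilon^2$, such that $(z,y^*)$ is strictly stable and $\varepsilon$-stationary.

*Proof.* We show by induction that each $x_k$ has a strictly stable companion $x_k^*\in\mathcal S$, with the same control, such that

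$$\|x_k^*-x_k\|\le\frac\sigma{4L},\qquad F(x_k^*)\le F(x_0)-k\sigma+\frac\sigma2, \tag{10}$$

and that $V(x_k)\le2\sigma$ in Step 2. For $k=0$, take $x_0^*=x_0$.

Suppose that this holds up to $k$. By (10) and Assumption 2.1(a), $k\le\Delta/\sigma+1/2$. The radii used for one target sum to at most $32\sigma/\varepsilon$. Hence every point queried for the current target is within

$$D=33\sigma/\varepsilon<1/2$$

of $x_k^*$, and satisfies $\|y-y_0\|\le64\Delta/\varepsilon$. For small $c$ the oracle errors are thus at most $v_*/100$, and Lemma 4.2 applies to each stage in turn.

If Step 5 is reached, then $V(x_{k+1})\le v_*$. Lemma 4.1 supplies $x_{k+1}^*$, with

$$F(x_{k+1}^*)\le T+v_*+\sigma/4\le T+\sigma/2 .$$

This gives (10) and $x_{k+1}^*\in\mathcal S$. Lowering the target by $\sigma$ leaves a violation of at most $\sigma+v_*\le2\sigma$, which completes the induction.

There are therefore $O(\Delta/\sigma)$ targets, $O(\log(L/\sigma))$ stages per target, and at most $2J$ calls per stage. This proves the bound on the cost.

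Finally, suppose that the algorithm returns $x_k$, and let $\Phi$ be given by Lemma 4.2. Its gradient is $L$-Lipschitz and $\|w_0-x_k^*\|\le D$. Thus (8) implies, whenever $x_k^*+d\in\mathcal X$,

$$\Phi(x_k^*)+\Phi'(x_k^*)d\ge-\Big(\frac\varepsilon4+LD\Big)\|d\|-\frac{\varepsilon D}4-\frac{LD^2}2 .$$

By (10), $\Phi(x_k^*)\le3\sigma/2-\operatorname{tr}(WA(x_k^*))$. Moreover, $LD\le\varepsilon/4$ and

$$3\sigma/2+\varepsilon D/4+LD^2/2\le10\sigma\le\varepsilon^2 .$$

Hence (2) holds at $x_k^*$ with $\delta=\varepsilon^2$. ∎

**Remark 4.4.** If a call returned the exact linearizations of $F$, $R$ and $A$ in full, a stage would need only one call. One would minimize the linearized violation over the points of $\mathcal X$ within $r/2$ of $w_0$. A value at most $v/4$ gives a point with $V\le v/2$, and a larger value gives (9) by the minimax theorem. The total would be $O(\varepsilon^{-2}\log(1/\varepsilon))$ calls. The additional factor $\varepsilon^{-2}$ is thus due to the limited information in one solve.

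## 5 Adjoint-Based Lower Bound

We return to Case Study 2. We first show that a stationary control must be aligned with all $N$ hidden subspaces. We then show that this alignment requires of order $N\kappa n$ bits. The constants implicit in $O(\cdot)$ are absolute and do not depend on $\eta$.

### 5.1 Stationary Controls

**Lemma 5.1.** If $\eta$ is sufficiently small, every $(\varepsilon,\delta)$-stationary point of (6) satisfies $p_l>1/8$ for all $l$.

*Proof.* Let $\theta,\psi,W$ be the multipliers, and put $\omega=\operatorname{tr}W$.

*Step 1: the scalar multipliers.* Moving only $b$ in (2), in the direction $\psi$ and by an arbitrarily large amount, gives $\|\psi\|\le\varepsilon$. Since $A\succeq0$, we obtain

$$\operatorname{tr}(WA)\le\delta,\qquad \theta F'd-\operatorname{tr}(WA'd)\ge-(L+1)\varepsilon\|d\|-\delta \tag{11}$$

for all admissible $d$. Also $\theta+\omega\ge1-\varepsilon$. Increasing $t$ without bound gives $\theta\ge\omega-O(\eta)$. If $t\ge\alpha/2$, we may also decrease $t$ by $\alpha/2$. By (4), this gives

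$$t\ge\alpha/2\quad\Longrightarrow\quad\omega=\tfrac12+O(\eta). \tag{12}$$

*Step 2: a family of admissible directions.* Let $\beta_l\ge0$ with $\sum_l\beta_l^2\le1$, and set

$$G=\sum_l\beta_lP_l,\qquad Y=(I-X)^{1/2},\qquad\gamma=\frac\eta N,\qquad H=YGY-\gamma X .$$

Then $0\preceq X+H\preceq X+Y^2=I$ and $\operatorname{tr}(X+H)\le(1-\gamma)M+N\kappa=M$. So $X+H\in\mathcal K$. In addition,

$$\|H\|_F\le\sqrt\kappa+\gamma\sqrt M\le2\sqrt\kappa .$$

Apply (11) to the change $\alpha H$ in $Z$, divide by $\alpha$, and use (4). The result is

$$\operatorname{tr}(WH)+\sum_l\mu_lq_l\frac{\operatorname{tr}(P_lH)}\kappa\le O(\eta),\qquad \mu_l=4\theta+\sum_j\operatorname{tr}(WP_j)\frac{\partial a_j}{\partial e_l}. \tag{13}$$

By (5) and Step 1,

$$4\ge\mu_l\ge4\theta-2\omega=3(\theta-\omega)+(\theta+\omega)\ge\tfrac12 .$$

The part $-\gamma X$ of $H$ contributes at most $\gamma(1+16\pi N)=O(\eta)$ in absolute value to (13).

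If $q_l>0$, then $p_l\le1/4$. Since $Y\succeq I-X$, the Cauchy–Schwarz inequality gives

$$\frac{\operatorname{tr}(P_lYGY)}\kappa\ge\beta_l\frac{\|P_lYP_l\|_F^2}\kappa\ge\beta_l\Big(\frac{\operatorname{tr}(P_lY)}\kappa\Big)^2\ge\beta_l(1-p_l)^2\ge\frac{\beta_l}2 .$$

Consequently,

$$\operatorname{tr}(WYGY)+\frac14\sum_l\beta_lq_l\le O(\eta), \tag{14}$$

and both terms on the left are nonnegative.

*Step 3: one group of modes is critical.* Choosing $(\beta_l)$ proportional to $(q_l)$ in (14) gives $\sum_lq_l^2=O(\eta^2)$. By (5),

$$\sum_le_l(1-e_l)=O(\eta^2).$$

Suppose that some $e_l\ge1/2$, and let $i$ be the first such index. Then $s_{i-1}=O(\eta^2)$ and $e_i=1-O(\eta^2)$. It follows that

$$a_i=1-O(\eta^2),\qquad\sum_{j\ne i}a_j=O(\eta^2),\qquad p_i\le\frac3{16}.$$

Stability implies $\operatorname{tr}(P_iA)\ge0$, so

$$t\ge\alpha(a_i-p_i)-\delta\ge3\alpha/4 .$$

By (12), $\omega=\frac12+O(\eta)$. Put $\widehat W=W/\omega$. The first inequality in (11), divided by $\alpha\omega$, yields

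$$\operatorname{tr}(\widehat WP_i)\ge\frac34+\operatorname{tr}(\widehat WX)-O(\eta).$$

Since $\operatorname{tr}(\widehat WP_i)\le1$, for small $\eta$ we have $\operatorname{tr}(\widehat WP_i)\ge0.7$ and $\operatorname{tr}(\widehat WX)\le0.3$.

*Step 4: the contradiction.* Using $(I-Y)^2\preceq X$, we obtain

$$\|P_iY\widehat W^{1/2}\|_F\ge\|P_i\widehat W^{1/2}\|_F-\|(I-Y)\widehat W^{1/2}\|_F\ge\sqrt{0.7}-\sqrt{0.3}>\frac14 .$$

Thus $\operatorname{tr}(WYP_iY)\ge\omega/16$. This contradicts (14) with $G=P_i$ when $\eta$ is small. Hence every $e_l<1/2$, and so every $p_l>1/8$. ∎

### 5.2 Information in an Oracle Call

Draw a uniformly random orthonormal basis of $\mathbb R^n$. Let $P_1,\dots,P_N$ project onto successive groups of $\kappa$ basis vectors. We say that $X$ *touches* $l$ if $\operatorname{tr}(P_lX)>\kappa/8$.

We use two standard facts [23]. First, the unit ball and the unit sphere of $\mathbb R^d$ have $\tau$-nets with at most $(3/\tau)^d$ points. Second, there is an absolute $c_0>0$ such that a 1-Lipschitz function $f$ on the unit sphere of $\mathbb R^d$ satisfies

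$$\Pr(f\ge\mathbb Ef+s)\le2e^{-c_0ds^2}.$$

**Lemma 5.2.** There is an absolute $c_1>0$ such that the following holds for small $\eta$. Condition on any collection of the projectors that excludes $P_l$, and let $X\in\mathcal K$ depend only on that collection. Then $X$ touches $l$ with probability at most $e^{-c_1n\kappa}$.

*Proof.* Expose an orthonormal basis $u_1,\dots,u_\kappa$ of the range of $P_l$, one vector at a time. Each $u_i$ is conditionally uniform on the unit sphere of a subspace of dimension $d\ge n-N\kappa\ge n/2$.

The function $u\mapsto\|X^{1/2}u\|$ is 1-Lipschitz, with mean at most $\sqrt{M/d}\le1/8$. Hence $\langle u_i,Xu_i\rangle>1/16$ has conditional probability at most $2e^{-c_0n/128}$.

Since $X\preceq I$, touching requires this event for at least $\kappa/16$ indices. Its probability is therefore at most $2^\kappa(2e^{-c_0n/128})^{\kappa/16}$. The claim follows because $n\ge128/\eta$ is large. ∎

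Fix $\eta$ so that Lemmas 5.1 and 5.2 hold.

**Theorem 5.3.** There are absolute constants $L$ and $c>0$ with the following property. Let $\varepsilon^2\le\delta\le c$, $\tau\in(0,1/2]$ and $B\ge0$. Suppose that a randomized method makes at most $Q$ oracle calls, each with $Bn$ additional bits. Suppose also that, for every problem (6) and every admissible choice of oracle errors, it returns an $(\varepsilon,\delta)$-stationary control with probability at least $1/2$. Then

$$Q\ge\frac{c}{\varepsilon^2\delta\,\big(B+\log(1/\tau)\big)} .$$

These problems satisfy Assumption 2.1 with constants $L$ and $\Delta=2$, and have $n=O(\varepsilon^{-2}\delta^{-2})$ and $m=O(n^2)$.

*Proof.* Put $\Lambda=B+\log(1/\tau)$. Below, $C$ denotes absolute constants.

*Step 1: an admissible oracle with short messages.* Consider a query, and call a quantity *known* if it is determined by the query and by the indices and projectors that the query touches. For an untouched index, $e_l=1$ and $q_l=0$. Hence $F$, $\nabla F$, all $a_j$ and all $\nabla a_j$ are known. Each $\nabla a_j$ lies in the span of the touched projectors, which has dimension at most $N\le n$.

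The remaining answers involve untouched projectors only through the following quantities:

- the vectors $\alpha\sum_ja_jP_jy$ and $\alpha\sum_ja_jP_ju$ in $\mathbb R^n$;
- the matrices $\alpha\sum_j\langle u,P_jy\rangle\nabla a_j$ and $\alpha\sum_j\langle u,P_ju'\rangle\nabla a_j$, which lie in the known span;
- the value $\lambda(x)$, which is within $\alpha$ of a known number;
- a unit eigenvector for $\lambda(x)$.

By the estimates in Lemma 3.2, the quantities in the first two items have norm at most $C(1+\|y\|)$. Since $\|A-tI\|\le1$, moving the unit eigenvector by $\tau/2$ on the sphere changes its Rayleigh quotient by at most $\tau$.

Round all these quantities to nets fine enough for the oracle to be admissible. Including the additional bits, the answer is then determined by known quantities and a message from a fixed set of at most $e^{Cn\Lambda}$ elements.

*Step 2: counting the possible runs.* Fix the random seed of the method, and regard its output as query number $Q+1$. By Lemma 5.1, success requires every index to be touched by some query.

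Fix a sequence of $Q$ messages and a map $\pi:\{1,\dots,N\}\to\{1,\dots,Q+1\}$. We bound the probability that these are the actual messages and that each $l$ is first touched by query $\pi(l)$.

Simulate the method with the fixed messages, treating $l$ as untouched before query $\pi(l)$. If the simulation becomes undefined, use $X=0$ from then on. The $i$th simulated query depends only on the projectors $P_l$ with $\pi(l)<i$. On the event under consideration, the simulation agrees with the actual run.

Expose the projectors in order of nondecreasing $\pi(l)$ and apply Lemma 5.2 to each. The probability that simulated query $\pi(l)$ touches $l$ for every $l$ is at most $e^{-c_1n\kappa N}$.

A union bound over the messages and over $\pi$ bounds the probability of success by

$$(Q+1)^Ne^{Cn\Lambda Q}e^{-c_1n\kappa N}\le\exp\big(n(C'\Lambda Q-c_1\kappa N)\big),$$

where $C'$ is absolute and we used $N\le n$. If $Q\le c_1\kappa N/(2C'\Lambda)$, this is less than $1/2$, because $n$ is large.

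Averaging over the seed gives a fixed choice of projectors on which the method succeeds with probability less than $1/2$. Finally, $\kappa N$ is at least an absolute constant times $1/(\varepsilon^2\delta)$. ∎

**Corollary 5.4.** Fix $L$ at least as large as in Theorem 5.3, and fix $\Delta\ge2$. Let $\tau=c'\varepsilon^5$ with $c'>0$ sufficiently small, and let $B=O(\log(1/\varepsilon))$. Over all dimensions and all problems satisfying Assumption 2.1, the optimal worst-case number of calls needed to find an $\varepsilon$-stationary control lies between

$$\Omega\Big(\frac{\varepsilon^{-4}}{\log(1/\varepsilon)}\Big)\qquad\text{and}\qquad O\big(\varepsilon^{-4}\log(1/\varepsilon)\big).$$

Finding an $(\varepsilon,\varepsilon)$-stationary control requires $\Omega(\varepsilon^{-3}/\log(1/\varepsilon))$ calls.

*Proof.* Combine Theorem 4.3 with Theorem 5.3 for $\delta=\varepsilon^2$ and for $\delta=\varepsilon$. ∎

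## 6 Final Remarks and Future Research

Without a global control-to-state map, adjoint information still suffices to optimize over stable states at a cost independent of the dimensions. The worst-case exponent, however, rises from $2$ to $4$. Up to $\varepsilon^{-2}$ groups of critical modes may have to be reinforced, each group may contain $\varepsilon^{-2}$ modes, and a solve reveals about one mode. Since the lower bound counts only information, it applies to reduced-space and full-space methods alike, whatever solver or preconditioner they use.

The results have several limitations. Algorithm 1 certifies a stable state at each accepted iterate, but we do not prove that these states lie on one connected branch. It also counts an eigenvalue solve as a single call. The hard problems are high-dimensional algebraic systems with a matrix control restricted to a spectrahedron, and they are not discretizations of a specific differential equation. Problems with few critical modes may be much easier.

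It remains open to determine the complexity as a function of the number of critical modes, and to decide whether $\varepsilon^{-3}$ is attainable when $\delta=\varepsilon$. Another direction is to replace the energy criterion by spectral stability, which would include Hopf bifurcations.
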